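# A short proof that neighborhood subtrees sharing an endpoint of a longest path are nested

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A neighborhood subtree is a closed ball in a tree network with positive edge lengths. Kolen proved that two such balls are nested if they share an endpoint of a longest path. We prove this, for arbitrary centers and radii, by one chain of inequalities with no case distinction. When the tree is rooted at the other endpoint, the direction of the inclusion is decided by a single number, the depth of the center minus the radius. Sorting by this number also recovers Kolen's bounds for trees with $n$ vertices and at most $n$ candidate facilities: $O(n^2)$ for two covering problems and $O(n^3)$ for uncapacitated plant location.

KEY WORDS & PHRASES: *tree network, neighborhood subtree, covering, plant location, totally balanced matrix*

## 1. INTRODUCTION

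Suppose that depots are to be opened along a system of roads without cycles, and that each depot reaches the customers within its own range. Opening a depot costs money, and so does leaving a customer unserved. This problem and several of its relatives have the form

$$
(1.1)\qquad
\begin{aligned}
\min\ &\sum_{j=1}^m c_jx_j+\sum_{i=1}^{\ell} b_iz_i\\
\text{s.t. }&\sum_{j=1}^m a_{ij}x_j+z_i\ge 1,\qquad i=1,\dots,\ell,\\
&x_j,z_i\in\{0,1\}.
\end{aligned}
$$

Here $A=(a_{ij})$ is a (0,1)-matrix, the costs $c_j$ and penalties $b_i$ are nonnegative, and $b_i=\infty$ stands for the requirement $z_i=0$. HOFFMAN, KOLEN & SAKAROVITCH [9] showed that a greedy method solves (1.1) when no two rows and two columns of $A$, taken in their given order, form the matrix

$$A^*=\begin{bmatrix}1&1\\1&0\end{bmatrix}.$$

KOLEN [11] obtained such an order for three location problems on trees. His main result [11, Theorem 3.5] says that two balls in a tree which share an endpoint of a longest path are nested. The purpose of this paper is a simpler proof of that theorem.

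The idea is to root the tree. A point then lies in a ball exactly when the routes from the root to the point and to the center stay together long enough. Staying together for a given distance is a transitive relation, and the theorem follows from this transitivity.

Section 2 gives the definitions and recalls the location problems. Section 3 states the theorem, derives the algorithms, and compares the argument with earlier work. Section 4 contains an example. The whole proof of the theorem is in the Appendix, which uses nothing else from this paper beyond the definitions, and no cited result.

## 2. PROBLEM FORMULATION

Let $T$ be a tree with vertices $v_1,\dots,v_n$ and positive edge lengths. Its *points* are the vertices and the interior points of the edges. We write $P(p,q)$ for the unique path between points $p$ and $q$, and $d(p,q)$ for its length. The *neighborhood subtree* with *center* $s\in T$ and *radius* $r\ge0$ is

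$$N(s,r)=\{p\in T\mid d(p,s)\le r\}.$$

A neighborhood subtree is always understood to come with a chosen center and radius.

The three problems of [11] have a client at each vertex and candidate facilities at vertices $s_1,\dots,s_m$. Opening facility $j$ costs $c_j$.

In the *minimum cost operating problem* facility $j$ reaches the clients in $N(s_j,r_j)$, and a penalty $b_i$ is due if no open facility reaches $v_i$. This is (1.1) with $\ell=n$ and with $a_{ij}=1$ exactly when $v_i\in N(s_j,r_j)$. The *minimum cost covering problem* is the case in which all penalties are infinite.

In the *uncapacitated plant location problem* at least one facility is opened, and client $i$ pays $w_i\ge0$ times its distance to the nearest open facility. The following reduction to (1.1) is attributed to TAMIR in [11]. Let $0=\rho_{i1}<\dots<\rho_{i,k(i)}$ be the distinct numbers among $0,d(v_i,s_1),\dots,d(v_i,s_m)$. Introduce a row for each $N(v_i,\rho_{ik})$, with a one in column $j$ exactly when this set contains $s_j$. Its penalty is $w_i(\rho_{i,k+1}-\rho_{ik})$ for $k<k(i)$, and $\infty$ for $k=k(i)$.

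The infinite penalties force a facility to be open. If the open facility nearest to $v_i$ is at distance $\rho_{ik}$, then exactly the first $k-1$ rows of client $i$ are uncovered. Their penalties add up to $w_i\rho_{ik}$, as required.

## 3. ALGORITHM

Choose any point $u$ of $T$ as the *root*. The *depth* of a point $p$ and the *level* of a neighborhood subtree $E=N(s,r)$ are

$$h(p)=d(u,p),\qquad \lambda(E)=h(s)-r.$$

Levels may be negative. The following theorem is proved in the Appendix. Its last sentence is Kolen's theorem.

**THEOREM 3.1.** *Let $E_1,E_2$ be neighborhood subtrees with $\lambda(E_1)\ge\lambda(E_2)$ and a common point $t$. Then every $p\in E_1$ with $h(p)\le h(t)$ lies in $E_2$. In particular, if two neighborhood subtrees share an endpoint of a longest path of $T$, then one of them contains the other.*

Since $t$ is an arbitrary common point, the theorem applies directly to every row of the matrix.

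**LEMMA 3.2.** *Let the points $p_1,\dots,p_\ell$ be listed by nonincreasing depth and the neighborhood subtrees $E_1,\dots,E_m$ by nonincreasing level, with ties broken arbitrarily. Put $a_{ij}=1$ if $p_i\in E_j$ and $a_{ij}=0$ otherwise. Then neither $A$ nor its transpose contains $A^*$.*

**PROOF.** Let $i<i'$, $j<j'$ and $a_{ij}=a_{ij'}=a_{i'j}=1$. Theorem 3.1 for $E_j,E_{j'}$, with $t=p_i$ and $p=p_{i'}$, gives $a_{i'j'}=1$. The assertion about the transpose follows because $A^*$ is symmetric. □

Thus two sorts of real numbers remove $A^*$ from each matrix of Section 2. For completeness we include the greedy method of [9], in a form that can be checked by a local-ratio induction in the manner of BAR-YEHUDA & EVEN [2].

Regard each $z_i$ with $b_i<\infty$ as an extra column of cost $b_i$, whose only one is in row $i$. Place these columns to the left of $A$. This creates no $A^*$, because the left column of $A^*$ has two ones. Let $C_i$ be the set of columns that *cover* row $i$, that is, have a one in it. We now seek a cheapest set $O$ of columns covering all rows. We assume that every $C_i$ is nonempty, since otherwise (1.1) is infeasible.

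**ALGORITHM 3.3.**

```
begin ĉ := c; O := ∅;
      for i := 1 step 1 to ℓ
      do choose j(i) in C_i with least ĉ, and call this value y_i;
         subtract y_i from ĉ_j for all j in C_i
      od;
      for i := ℓ step -1 to 1
      do add j(i) to O;
         of the columns in O ∩ C_i keep only the rightmost
      od
end
```

**LEMMA 3.4.** *If (1.1) is feasible and $A$ does not contain $A^*$, then Algorithm 3.3 solves (1.1) in $O(\ell m)$ time.*

**PROOF.** Let $c^i$ be the vector $\hat c$ before step $i$ of the first loop, and let $c^{\ell+1}$ be its final value. All these vectors are nonnegative. Hence $c_j\ge\sum_{i:\,j\in C_i}y_i$ for each $j$, and every cover costs at least $y_1+\dots+y_\ell$.

Let $O_i$ be the set $O$ after step $i$ of the second loop, and put $O_{\ell+1}=\emptyset$. As $A^*$ does not occur, the column kept at step $i$ covers every later row that a discarded column covers. By downward induction, $O_i$ covers rows $i,\dots,\ell$. Since $|O_i\cap C_i|=1$ and $c^{i+1}_{j(i)}=0$, the total costs satisfy

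$$c^i(O_i)=y_i+c^{i+1}(O_i)\le y_i+c^{i+1}(O_{i+1}).$$

So $O_1$ is a cover of cost at most $y_1+\dots+y_\ell$, and it is optimal. Each step takes $O(m)$ time because $|C_i|\le m+1$. □

**COROLLARY 3.5** (KOLEN [11]). *On a tree with $n$ vertices and $m\le n$ candidate facilities, the minimum cost covering and operating problems can be solved in $O(n^2)$ time, and the uncapacitated plant location problem in $O(n^3)$ time.*

**PROOF.** Take a vertex as the root. All distances between vertices are found in $O(n^2)$ time. The first two problems have $n$ rows, and sorting as in Lemma 3.2 takes $O(n\log n)$ time. The third has at most $n(m+1)$ rows, whose radii and order are found in $O(n^2\log n)$ time. Writing down $A$ and running Algorithm 3.3 take $O(\ell m)$ time. □

We close this section with a comparison. The proof of the nesting theorem in [11] quotes three properties of trees and constructs three auxiliary points. After setting aside a degenerate case, it splits into two cases, both resting on a lemma with two further cases. The passage to the matrix then needs a fourth property of trees, an induction on the deletion of leaves, and a lexicographic sort of vertex sets. The Appendix and Lemma 3.2 replace all of these steps.

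A (0,1)-matrix is *totally balanced* if it has no square submatrix of order at least three with distinct columns and all row and column sums equal to two. GILES [7] proved that incidence matrices of vertices and neighborhood subtrees have this property. TAMIR [13] extended this to intersection matrices of two families of neighborhood subtrees; KOLEN & TAMIR [12] survey the subject. By [9], total balance guarantees that some order avoids $A^*$, whereas Lemma 3.2 specifies one. For unit edge lengths and a common radius, the related elimination orders are characterized by AGNARSSON & HALLDÓRSSON [1].

The ingredients of our proof are known. The length of the common part of two routes from the root is the product of GROMOV [8]. Property 2 of the Appendix is the rooted form of the four-point condition of BUNEMAN [4]; see JANSON [10, Lemmas 3.6 and 6.7]. Depth minus radius has been used to select balls in greedy covering, for instance by CHEPOI & ESTELLON [5]. Inclusion up to the depth of a common point is the relation between rooted subtrees by which FARBER [6] represents strongly chordal graphs; see BIEDL [3]. Our contribution is the direct derivation of Kolen's theorem in the Appendix. We know of no earlier proof that is as short.

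## 4. EXAMPLE

Let $T$ consist of a vertex $a$ joined to $u$, $t$ and $b$ by edges of lengths 3, 3 and 1. With root $u$, the vertices $t,b,a,u$ have depths $6,4,3,0$. The neighborhood subtrees

$$E_1=N(t,3),\quad E_2=N(b,2),\quad E_3=N(t,5),\quad E_4=N(u,3)$$

have levels $3,2,1,-3$. The matrix of Lemma 3.2 is

$$
\begin{array}{c|cccc}
 &E_1&E_2&E_3&E_4\\ \hline
t&1&0&1&0\\
b&0&1&1&0\\
a&1&1&1&1\\
u&0&0&0&1
\end{array}
$$

The endpoint $t$ of the longest path $P(t,u)$ lies in $E_1$ and $E_3$, and their levels give $E_1\subseteq E_3$. The sets $E_3$ and $E_4$ share $a$ but are not nested. In accordance with Theorem 3.1, the vertex $b\in E_3\setminus E_4$ is deeper than $a$.

For the covering problem with costs $2,2,3,1$, Algorithm 3.3 finds $y=(2,1,0,1)$ and $O=\{3,4\}$, both of value 4.

## APPENDIX

Fix a root $u$ and recall that $h(p)=d(u,p)$. Let $g(p,q)$ be the length of the common initial part of $P(u,p)$ and $P(u,q)$.

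**Property 1.** $d(p,q)=h(p)+h(q)-2g(p,q)$.

Indeed, once the two paths separate they cannot meet again, because $T$ has no cycle. Their remaining parts therefore make up $P(p,q)$.

**Property 2.** $g(p,s)\ge\min\{g(p,q),g(q,s)\}$.

Indeed, $P(u,p)$ and $P(u,s)$ both follow $P(u,q)$ for at least this distance.

We restate Theorem 3.1.

**THEOREM 3.** *Let $E_i=N(s_i,r_i)$ and $\lambda_i=h(s_i)-r_i$ for $i=1,2$, numbered so that $\lambda_1\ge\lambda_2$. If $t\in E_1\cap E_2$, then every $p\in E_1$ with $h(p)\le h(t)$ lies in $E_2$. In particular, two neighborhood subtrees that share an endpoint of a longest path are nested.*

**PROOF.** By Property 1, for every point $q$,

$$(4)\qquad q\in E_i\iff 2g(q,s_i)\ge h(q)+\lambda_i .$$

Apply Property 2 twice along the sequence $p,s_1,t,s_2$, and then apply (4) to $p\in E_1$, $t\in E_1$ and $t\in E_2$:

$$
\begin{aligned}
2g(p,s_2)&\ge\min\{2g(p,s_1),\ 2g(s_1,t),\ 2g(t,s_2)\}\\
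&\ge\min\{h(p)+\lambda_1,\ h(t)+\lambda_1,\ h(t)+\lambda_2\}\\
&\ge h(p)+\lambda_2 .
\end{aligned}
$$

Hence $p\in E_2$ by (4).

If $t$ is an endpoint of a longest path, take the other endpoint as the root, and number the two subtrees so that $\lambda_1\ge\lambda_2$. Then $h(p)\le h(t)$ for every $p\in T$, so $E_1\subseteq E_2$. □
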